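\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\nnm}{\mathrel{|\!\!\not\sim}}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\no}[1]{\mathsf{no}(#1)}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Dres}{\mathsf{D}^{\mathrm{res}}}
\newcommand{\UD}{\mathsf{UD}}
\newcommand{\QD}{\mathsf{QD}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\RWi}{(RW$^\infty$)}

\title{System P for First-Order Dependence Logic:\\ Indivisible Teams, Representation and Complexity}
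\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In propositional dependence logic, the rule (Or) of System~P forces minimal teams to be singletons, so that preferential reasoning collapses to classical preferential reasoning. This paper treats first-order dependence logic over finite relational vocabularies, with infinite teams admitted. Here (Or) forces minimal teams to be indivisible in the sense of Ramsey theory, and the collapse does not occur. We prove three KLM-style representation theorems for models with indivisible teams. For the quantifier-free fragment, these models induce exactly the relations that satisfy System~P. For the fragment with no existential quantifier outside first-order subformulas, and for the full logic over resplendent interpretations, they induce exactly the relations that satisfy System~P and infinitary right weakening. Neither the infinitary rule nor resplendency can be dropped in general. Consequence from finite knowledge bases over System~P models is coNP-complete in the first case and $\Pi^1_1$-complete in the other two. The $\Pi^1_1$ lower bound holds already for denial constraints, whose ordinary implication problem is decidable.
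\end{abstract}

\section{Introduction}

We determine what System~P demands of preferential reasoning in first-order dependence logic. The answer is a Ramsey property of teams, and it leads to representation theorems of the kind that Kraus, Lehmann, and Magidor (KLM, 1990) proved for classical logic.

In team semantics (Hodges 1997), a formula is evaluated on a set of assignments, which may be read as a table. Dependence logic (V\"a\"an\"anen 2007) has atoms $\dep{\vec y,z}$ for the functional dependencies of this table, and its sentences are as expressive as existential second-order logic. It has no classical negation. A disjunction holds if the team can be split into two parts, one for each disjunct, so $\varphi\vee\varphi$ may be weaker than $\varphi$.

The theory of KLM describes defeasible entailment $\alpha\nm\beta$ in two ways. Semantically, the minimal models of $\alpha$ under some preference order satisfy $\beta$. Axiomatically, $\nm$ is closed under the rules of System~P, among which (Or) permits reasoning by cases. For classical logic the two descriptions agree. Representation is known to be harder when the definable classes of models are not closed under unions (Gabbay and Schlechta 2008).

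Sauerwald and Kontinen (2024) introduced preferential models for propositional team logics; see also Sauerwald, Meier, and Kontinen (2025). They showed that (Or) can fail. Where it holds in propositional dependence logic, the minimal teams are singletons and all dependence atoms can be replaced by $\top$. They took this as evidence that (Or) is too strong for team semantics. Kontinen, Meier, and Sauerwald (2026) then proved propositional representation theorems for System~C, which omits (Or). We know of no earlier study of System~P for first-order team logics.

We show that the collapse is caused by the finiteness of propositional teams. A team is \emph{indivisible} if, however it is split in two, one part still realizes every first-order pattern that the team realizes. A finite indivisible team is a singleton, but an infinite one can have any logically closed set of functional dependencies. Our main results, for finite relational vocabularies, are as follows.
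\begin{enumerate}[(1)]
\item In a System~P model for dependence logic, all minimal teams are indivisible. The converse holds for $\UD$, the fragment with no existential quantifier outside first-order subformulas, and for $\Dres$, the full logic over resplendent interpretations (Theorem~\ref{thm:char}). Every interpretation becomes resplendent in an elementary extension that leaves the team unchanged.
\item For $\UD$ and $\Dres$, a relation is induced by a model with indivisible teams exactly when it satisfies System~P and right weakening with infinitely many premises (Theorem~\ref{thm:rep}). For the quantifier-free fragment, System~P suffices (Theorem~\ref{thm:repQ}).
\item Consequence from finite knowledge bases over System~P models is coNP-complete for the quantifier-free fragment (Theorem~\ref{thm:conp}). It is $\Pi^1_1$-complete for $\UD$ and $\Dres$, even for the empty knowledge base and a query made of two denial constraints (Theorem~\ref{thm:pi}). Thus imposing (Or) turns a decidable implication problem into one that no arithmetical system of finitary rules captures.
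\end{enumerate}
We also mark two limits. The representation theorem fails for the full logic over all interpretations. For independence logic, System~P derives $\alpha\nm\bot$ for a formula $\alpha$ that holds in non-empty teams.

Our canonical preference order is that of KLM. The main work lies in producing the teams that it orders, since neither negation nor compactness of entailment is available. For this we use a generic construction in the style of the omitting types theorem (Hodges 1993). The lower bound combines recurring tilings (Harel 1986) with the gluing of structures along sparse hypergraphs (Ne\v{s}et\v{r}il and R\"odl 1976). Braunfeld (2019) used tilings for a different question about classes with finitely many forbidden substructures. Complete proofs are given in the supplementary material.

\section{First-Order Team-Based Logics}\label{sec:logics}

\noindent\textbf{Dependence Logic and Two Fragments.}
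Fix a finite relational vocabulary $\tau$ and a non-empty tuple $\vec x$ of distinct variables. A \emph{team} of a $\tau$-structure $M$ is a set of assignments into $M$ with a common finite domain. An \emph{interpretation} is a pair $(M,X)$, where $X$ is a non-empty, possibly infinite team with domain $\vec x$. We identify the members of $X$ with tuples and call them \emph{rows}.

\begin{definition}
The formulas of dependence logic are given by
\[\varphi::=\theta\mid\dep{\vec y,z}\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\forall y\,\varphi\mid\exists y\,\varphi,\]
where $\theta$ is any first-order formula with equality, including $\top$ and $\bot$. For a team $X$ of $M$:
\begin{itemize}
\item $X\models\theta$ iff every $s\in X$ satisfies $\theta$ in $M$;
\item $X\models\dep{\vec y,z}$ iff any two members of $X$ that agree on $\vec y$ agree on $z$;
\item $X\models\varphi\wedge\psi$ iff $X\models\varphi$ and $X\models\psi$;
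\item $X\models\varphi\vee\psi$ iff $X=Y\cup Z$ for some $Y\models\varphi$ and $Z\models\psi$;
\item $X\models\forall y\,\varphi$ iff $\{s(a/y)\mid s\in X,\ a\in M\}\models\varphi$;
\item $X\models\exists y\,\varphi$ iff $\{s(F(s)/y)\mid s\in X\}\models\varphi$ for some $F\colon X\to M$.
\end{itemize}
\end{definition}

Let $\D$ be the set of formulas with free variables among $\vec x$. The fragment $\UD$ consists of those formed without the clause $\exists y\,\varphi$; their first-order subformulas $\theta$ are arbitrary. The fragment $\QD$ consists of those with no quantifier at all. Between formulas, $\models$ denotes entailment over all interpretations. We write $m\cdot\varphi$ for the disjunction of $m$ copies of $\varphi$, with $0\cdot\varphi=\bot$.

\begin{proposition}[V\"a\"an\"anen 2007]\label{prop:basic}
Every $\varphi\in\D$ holds in the empty team and is preserved under subteams. There is a first-order sentence $\chi_\varphi(R,\vec S)$, computable from $\varphi$, such that $X\models\varphi$ iff $M\models\exists\vec S\,\chi_\varphi(X,\vec S)$. Conversely, on non-empty teams every existential second-order $\tau$-sentence is equivalent to a sentence of $\D$.
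\end{proposition}

For $\varphi\in\UD$, the sentence $\chi_\varphi$ can be taken of the form $\forall\vec z\,\xi$, where $\xi$ is a Boolean combination of first-order $\tau$-formulas and atoms in $R,\vec S$. This is Proposition~8 of Barlag et al.\ (2026), applied with the first-order subformulas of $\varphi$ as relation symbols.

\smallskip\noindent\textbf{Patterns.}
A \emph{pattern} is a first-order formula $\theta(\vec x_1,\dots,\vec x_k)$, where $k\ge1$ and the $\vec x_i$ are disjoint copies of $\vec x$. A team $X$ of $M$ \emph{realizes} $\theta$ if $M\models\theta(s_1,\dots,s_k)$ for some rows $s_1,\dots,s_k\in X$, not necessarily distinct. The pattern $\theta\otimes\zeta$ is the conjunction of $\theta$ with a copy of $\zeta$ on new arguments. It is realized exactly when both $\theta$ and $\zeta$ are.

\begin{proposition}\label{prop:no}
From a pattern $\theta$ one can compute a formula $\no\theta\in\UD$ that holds exactly in the teams that do not realize $\theta$.
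\end{proposition}

If $\theta$ is quantifier-free, then $\no\theta$ is a \emph{denial constraint}. Every dependence atom is equivalent to one.

\smallskip\noindent\textbf{Resplendent Interpretations.}
A formula with existential quantifiers may fail merely because the structure lacks witnesses. The next notion, adapted from Barwise and Schlipf (1976), excludes this.

\begin{definition}
An interpretation $(M,X)$ is \emph{resplendent} if it satisfies every $\varphi\in\D$ that holds in $(M',X)$ for some elementary extension $M'$ of $M$.
\end{definition}

Every interpretation with a finite structure is resplendent. Note also that a team realizes the same patterns in $M$ and in the elementary extensions of $M$.

\begin{proposition}\label{prop:local}
Let $(M,X)$ be an interpretation.
\begin{enumerate}[(a)]
\item $(M',X)$ is resplendent for some elementary extension $M'$ of $M$.
\item Suppose that $X\not\models\varphi$, and that $\varphi\in\UD$ or $(M,X)$ is resplendent. Then $X$ realizes a pattern $\theta$ with $\varphi\models\no\theta$.
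\end{enumerate}
\end{proposition}

Part (b) is a compactness argument. It is related to the $\omega$-coherence of universal formulas (Barlag et al.\ 2026) and to the first-order approximations of Kontinen and V\"a\"an\"anen (2013).

We consider four logics. The logics $\QD$, $\UD$ and $\D$ admit all interpretations. The logic $\Dres$ has the formulas of $\D$ and admits only resplendent interpretations. Entailment and equivalence over the interpretations of a logic $\LL$ are written $\models_\LL$ and $\equiv_\LL$. In all four cases $\models$ is contained in $\models_\LL$.

\section{Preferential Logics}

\noindent\textbf{Preferential Models and Entailment.}
We use the models of KLM, with interpretations as labels. In particular, no state carries the empty team.

\begin{definition}
A \emph{preferential model} $\W=\langle\mathcal S,\ell,\prec\rangle$ for $\LL$ consists of a set $\mathcal S$ of states, a map $\ell$ from states to interpretations of $\LL$, and a strict partial order $\prec$ on $\mathcal S$. For each $\alpha\in\LL$, the set $S(\alpha)=\{s\mid\ell(s)\models\alpha\}$ must be \emph{smooth}: each of its non-minimal elements lies above a minimal one. We put $\alpha\nm_\W\beta$ if $\min(S(\alpha),\prec)\subseteq S(\beta)$. Relations of the form $\nm_\W$ are called \emph{preferential}.
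\end{definition}

A state is \emph{relevant} if it is minimal in $S(\alpha)$ for some $\alpha$. The \emph{minimal teams} of $\W$ are those of its relevant states.

\smallskip\noindent\textbf{System P and Infinitary Right Weakening.}
System~P consists of the following six rules, and System~C of the first five.
\begin{gather*}
\frac{}{\alpha\nm\alpha}\ \text{(Ref)}\qquad
\frac{\alpha\equiv_\LL\beta\quad\alpha\nm\gamma}{\beta\nm\gamma}\ \text{(LLE)}\qquad
\frac{\alpha\nm\beta\quad\beta\models_\LL\gamma}{\alpha\nm\gamma}\ \text{(RW)}\\[1ex]
\frac{\alpha\wedge\beta\nm\gamma\quad\alpha\nm\beta}{\alpha\nm\gamma}\ \text{(Cut)}\qquad
\frac{\alpha\nm\beta\quad\alpha\nm\gamma}{\alpha\wedge\beta\nm\gamma}\ \text{(CM)}\qquad
\frac{\alpha\nm\gamma\quad\beta\nm\gamma}{\alpha\vee\beta\nm\gamma}\ \text{(Or)}
\end{gather*}
We also use right weakening for an arbitrary set $\Gamma$ of formulas, which Makinson (1994) calls left absorption:
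\[\frac{\alpha\nm\gamma\text{ for all }\gamma\in\Gamma\qquad\Gamma\models_\LL\delta}{\alpha\nm\delta}\ \text{\RWi}\]
Over a compact logic, this rule follows from System~C. Every preferential relation satisfies \RWi{} by definition. It also satisfies System~C, since the usual proof needs only smoothness and classical conjunction (KLM 1990; Sauerwald and Kontinen 2024). We call $\W$ a \emph{System~P model} if $\nm_\W$ satisfies (Or) as well.

\section{Indivisible Teams}\label{sec:ind}

We compare a logical and a combinatorial property of teams.

\begin{definition}
Let $(M,X)$ be an interpretation.
\begin{itemize}
\item It is \emph{prime for $\LL$} if, for all $\varphi,\psi\in\LL$, $X\models\varphi\vee\psi$ implies $X\models\varphi$ or $X\models\psi$.
\item It is \emph{indivisible} if, whenever $X=Y\cup Z$, one of $Y$ and $Z$ realizes every pattern that $X$ realizes.
\end{itemize}
\end{definition}

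Because of $\otimes$, it is equivalent to require that each pattern realized by $X$ be realized by $Y$ or by $Z$. This is the analogue for teams of the indivisibility, or vertex-Ramsey property, of a class of finite structures; see, e.g., Guingona et al.\ (2023). It is preserved when $M$ is replaced by an elementary extension.

\begin{proposition}\label{prop:prime}
An interpretation is indivisible iff it is prime for $\UD$. A resplendent interpretation is indivisible iff it is prime for $\D$.
\end{proposition}

The next theorem characterizes System~P models. Its condition (iii) is the $(\star)$-property of Sauerwald and Kontinen (2024), stated for states.

\begin{theorem}\label{thm:char}
Let $\W$ be a preferential model for $\LL\in\{\UD,\Dres,\D\}$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\W$ is a System~P model.
\item The label of every relevant state is prime for $\LL$.
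\item $\min(S(\alpha\vee\beta),\prec)\subseteq\min(S(\alpha),\prec)\cup\min(S(\beta),\prec)$ for all $\alpha,\beta\in\LL$.
\end{enumerate}
These conditions imply that all minimal teams of $\W$ are indivisible. For $\UD$ and $\Dres$, they are equivalent to this.
\end{theorem}

Having $k$ distinct rows is a pattern, so a finite team is indivisible only if it is a singleton. System~P models with finite teams therefore satisfy $\top\nm_\W\dep{\vec y,z}$ for every dependence atom, as in the propositional case. With infinite teams this is no longer so.

\begin{example}
Read $x$ as a species, $y$ as a habitat, and $\mathrm{Mig}(x)$ as ``$x$ migrates''. Let $M$ be the disjoint union of three countably infinite sets $A$, $B$ and $H$, with $\mathrm{Mig}$ interpreted by $B$. Let $X_0$ be the graph of a bijection from $A$ to $H$, and let $X_1=B\times H$.

If $X_0$ is split in two, one part is infinite. If $X_1$ is split in two, one part contains arbitrarily large finite squares $B'\times H'$, by the product Ramsey theorem. Permutations of $A$, $B$ and $H$ give automorphisms of $M$, so both teams are indivisible. Make both interpretations resplendent, take one state for each, and prefer $X_0$ to $X_1$. This is a System~P model $\W$ for $\D$, and
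\[\top\nm_\W\dep{x,y},\qquad \mathrm{Mig}(x)\nnm_\W\dep{x,y}.\]
So the species normally determines the habitat, and this conclusion is withdrawn for migrating species.
\end{example}

\section{Axiomatic Characterization}\label{sec:rep}

\noindent\textbf{Representation with Quantifiers.}
The central result goes from rules to models.

\begin{theorem}\label{thm:rep}
Let $\LL\in\{\UD,\Dres\}$ and ${\nm}\subseteq\LL\times\LL$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\nm$ satisfies System~P and \RWi.
\item ${\nm}={\nm_\W}$ for a preferential model $\W$ for $\LL$ all of whose teams are indivisible.
\end{enumerate}
\end{theorem}

In particular, the relations in (i) are exactly those induced by System~P models.

\smallskip\noindent\textbf{Representation without Quantifiers.}
A \emph{profile} is a pair $(t,F)$. Here $t$ is a maximal satisfiable set of first-order literals in $\vec x$. The set $F$ consists of dependence atoms in $\vec x$, is closed under implication between such atoms, and contains $\dep{y,z}$ whenever $t$ contains $y=z$. There are finitely many profiles. The following proposition strengthens the existence of Armstrong relations (Armstrong 1974).

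\begin{proposition}\label{prop:profile}
For every profile $(t,F)$ there is an indivisible interpretation that satisfies exactly the literals in $t$ and exactly the dependence atoms in $F$.
\end{proposition}

With these teams, the theorem of KLM holds with its original rules.

\begin{theorem}\label{thm:repQ}
A relation ${\nm}\subseteq\QD\times\QD$ satisfies System~P iff ${\nm}={\nm_\W}$ for a preferential model $\W$ all of whose teams are indivisible. The model can be chosen without infinite $\prec$-chains.
\end{theorem}

\noindent\textbf{Limits of Representation.}
In Theorem~\ref{thm:rep}, one cannot replace $\Dres$ by $\D$.

\begin{proposition}\label{prop:full}
Over a vocabulary with one unary and one binary symbol, some relation on $\D$ satisfies System~P and \RWi{} but is not preferential.
\end{proposition}

Our proofs also depend on downward closure. For independence logic (Gr\"adel and V\"a\"an\"anen 2013), which lacks it, (Or) excludes some teams from a model altogether.

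\begin{proposition}\label{prop:indep}
There is a formula $\alpha(x,y)$ of independence logic that holds in the team $M\times M$ of every infinite structure $M$, such that $\alpha\nm\bot$ for every relation on independence logic that satisfies System~P.
\end{proposition}

\section{Results for Conditional Knowledge Bases}\label{sec:kb}

A \emph{knowledge base} $K$ is a finite set of conditionals $\alpha\nm\beta$, that is, of pairs of formulas. We write $K\Vdash_\LL\alpha\nm\beta$ if $\alpha\nm_\W\beta$ for every System~P model $\W$ for $\LL$ with $K\subseteq{\nm_\W}$. By Section~\ref{sec:rep}, this is derivability from $K$ in System~P for $\QD$, and in System~P with \RWi{} for $\UD$ and $\Dres$. In the decision problems below, $\tau$ and $\vec x$ are part of the input.

\smallskip\noindent\textbf{Defeasible Functional Dependencies.}
Let $\alpha$ be a conjunction of dependence atoms and $\beta$ a dependence atom. By Proposition~\ref{prop:profile}, $\emptyset\Vdash_\QD\alpha\nm\beta$ holds only if $\alpha\models\beta$. So (Or) creates no new implications between functional dependencies. Moreover, reasoning in $\QD$ is no harder than in the classical case.

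\begin{theorem}\label{thm:conp}
Deciding $K\Vdash_\QD\alpha\nm\beta$ is coNP-complete.
\end{theorem}

\noindent\textbf{Denial Constraints.}
Ordinary entailment $\no\theta\models\no\zeta$ between denial constraints is decidable, since a counterexample can be cut down to the rows that realize $\zeta$ and to their entries. With (Or), the picture is very different.

\begin{theorem}\label{thm:pi}
\begin{enumerate}[(a)]
\item Let $\LL\in\{\UD,\Dres,\D\}$, and let $\alpha,\beta$ be denial constraints. Then $\emptyset\Vdash_\LL\alpha\nm\beta$ iff every indivisible interpretation that satisfies $\alpha$ satisfies $\beta$. This problem is $\Pi^1_1$-complete, even if $\vec x$ is a single variable.
\item For $\LL\in\{\UD,\Dres\}$, deciding $K\Vdash_\LL\alpha\nm\beta$ for arbitrary $K$, $\alpha$ and $\beta$ is $\Pi^1_1$-complete.
\end{enumerate}
\end{theorem}

It follows that the infinitary rule in Theorem~\ref{thm:rep} is needed.

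\begin{corollary}\label{cor:finitary}
Let $\LL\in\{\UD,\Dres\}$. No arithmetical set of finitary rule instances is sound and complete for $\Vdash_\LL$ over all vocabularies. Over some vocabulary, the least relation that satisfies System~P is not preferential.
\end{corollary}

\section{Conclusion}

In dependence logic, (Or) is a partition property of minimal teams. On finite teams it leaves only singletons, so the objection of Sauerwald and Kontinen stands for finite databases. Once infinite teams are admitted, System~P supports defeasible dependencies, and it has a representation theory for $\QD$, $\UD$ and $\Dres$. Our lower bound uses relation symbols of arity eight. It remains open whether System~P consequence between denial constraints is decidable over graphs or over the empty vocabulary. A characterization of the System~P models of inclusion logic is also open.

\section*{References}
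{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, W.~W. 1974. Dependency structures of data base relationships. In \emph{IFIP Congress}, 580--583.
\item Barlag, T.; Fr\"ohlich, N.; Hannula, M.; Kolaitis, P.~G.; Kontinen, J.; Meier, A.; and V\"a\"an\"anen, J. 2026. Aspects of coherence in dependence logic. arXiv:2605.31269.
\item Barwise, J., and Schlipf, J. 1976. An introduction to recursively saturated and resplendent models. \emph{J. Symb. Log.} 41(2):531--536.
\item Braunfeld, S. 2019. The undecidability of joint embedding and joint homomorphism for hereditary graph classes. arXiv:1903.11932.
\item Erd\H{o}s, P., and Lov\'asz, L. 1975. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 609--627. North-Holland.
\item Fagin, R. 1982. Horn clauses and database dependencies. \emph{J. ACM} 29(4):952--985.
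\item Gabbay, D.~M., and Schlechta, K. 2008. Cumulativity without closure of the domain under finite unions. arXiv:0808.3077.
\item Galliani, P. 2012. Inclusion and exclusion dependencies in team semantics: On some logics of imperfect information. \emph{Ann. Pure Appl. Logic} 163(1):68--84.
\item Gr\"adel, E., and V\"a\"an\"anen, J. 2013. Dependence and independence. \emph{Studia Logica} 101(2):399--410.
\item Graham, R.~L.; Rothschild, B.~L.; and Spencer, J.~H. 1990. \emph{Ramsey Theory}, 2nd edition. Wiley.
\item Guingona, V.; Nusbaum, F.; Padamsee, Z.; Parnes, M.; Pippin, C.; and Zinman, A. 2023. Indivisibility for classes of graphs. arXiv:2312.01466.
\item Harel, D. 1986. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. \emph{J. ACM} 33(1):224--248.
\item Hodges, W. 1993. \emph{Model Theory}. Cambridge University Press.
\item Hodges, W. 1997. Compositional semantics for a language of imperfect information. \emph{Log. J. IGPL} 5(4):539--563.
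\item Kontinen, J.; Meier, A.; and Sauerwald, K. 2026. Representation theorems for cumulative propositional dependence logics. arXiv:2602.21360.
\item Kontinen, J., and V\"a\"an\"anen, J. 2013. Axiomatizing first-order consequences in dependence logic. \emph{Ann. Pure Appl. Logic} 164(11):1101--1117.
\item Kostochka, A.~V., and R\"odl, V. 2010. Constructions of sparse uniform hypergraphs with high chromatic number. \emph{Random Struct. Algorithms} 36(1):46--56.
\item Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artif. Intell.} 44(1--2):167--207.
\item Lehmann, D., and Magidor, M. 1992. What does a conditional knowledge base entail? \emph{Artif. Intell.} 55(1):1--60.
\item Makinson, D. 1994. General patterns in nonmonotonic reasoning. In \emph{Handbook of Logic in Artificial Intelligence and Logic Programming}, volume~3, 35--110. Oxford University Press.
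\item Ne\v{s}et\v{r}il, J., and R\"odl, V. 1976. Partitions of vertices. \emph{Comment. Math. Univ. Carolin.} 17(1):85--95.
\item Sauerwald, K., and Kontinen, J. 2024. A primer for preferential non-monotonic propositional team logics. arXiv:2405.06973.
\item Sauerwald, K.; Meier, A.; and Kontinen, J. 2025. On the complexity and properties of preferential propositional dependence logic. In \emph{KR}, 523--533.
\item V\"a\"an\"anen, J. 2007. \emph{Dependence Logic}. Cambridge University Press.
\end{list}}

\appendix
\section{Supplementary Material}

\subsection{Proofs for Section~\ref{sec:logics}}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Suppose first that $\theta$ implies that its $k$ arguments are pairwise distinct. Let $\vec y=\vec y_1\dots\vec y_k$ be new variables, and put
\[\no\theta=\forall\vec y\,\Big(\neg\big(\theta(\vec y)\wedge\textstyle\bigvee_i\vec x=\vec y_i\big)\ \vee\ (k-1)\cdot\bigwedge_{x\in\vec x}\dep{\vec y,x}\Big).\]
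The first disjunct is first-order. The second holds in a team iff each value of $\vec y$ occurs with at most $k-1$ values of $\vec x$. So the formula says that whenever $M\models\theta(\vec a_1,\dots,\vec a_k)$, at most $k-1$ of the $\vec a_i$ are rows of $X$, as required.

For general $\theta$, consider each way of identifying some arguments and requiring the remaining ones to be distinct. Take the conjunction of the resulting formulas.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
For $\varphi\in\D$, let $T_\varphi$ consist of the elementary diagram of $M$, the sentence $\chi_\varphi(R,\vec S)$, and the sentences $R(s)$ for $s\in X$. By downward closure, $T_\varphi$ is consistent iff $(M',X)\models\varphi$ for some elementary extension $M'$ of $M$.

\emph{(a)} Use different symbols $R,\vec S$ for different $\varphi$. The elementary diagram of $M$ is complete in the common vocabulary of the theories $T_\varphi$. By Robinson's joint consistency theorem (Hodges 1993) and compactness, the union of all consistent $T_\varphi$ has a model. Let $M'$ be its $\tau$-reduct. If $X$ satisfies $\varphi$ in an elementary extension of $M'$, then $T_\varphi$ is consistent, and so $(M',X)\models\varphi$.

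\emph{(b)} Let $(M,X)$ be resplendent. Then $T_\varphi$ is inconsistent. Hence $\chi_\varphi$ is inconsistent with finitely many sentences $R(s_1),\dots,R(s_k)$, $k\ge1$, and one sentence $\psi(\vec a)$ of the diagram. We may assume that $\vec a$ lists all entries of the $s_i$. Let $\theta(\vec x_1,\dots,\vec x_k)$ say that there is a tuple $\vec z$ with $\psi(\vec z)$ from which each $\vec x_i$ is formed as $s_i$ is formed from $\vec a$. Then $X$ realizes $\theta$, and no team that satisfies $\varphi$ does.

Now let $\varphi\in\UD$ and $\chi_\varphi=\forall\vec z\,\xi$. Regard the ground atoms in $R,\vec S$ over $M$ as propositional variables, and replace $\tau$-formulas by their truth values in $M$. As $X\not\models\varphi$, downward closure shows that the set of all $R(s)$, $s\in X$, and all instances $\xi(\vec b)$ is unsatisfiable. Take a finite unsatisfiable subset $R(s_1),\dots,R(s_k),\xi(\vec b_1),\dots,\xi(\vec b_m)$ with $k\ge1$. Let $\theta'(\vec x_1,\dots,\vec x_k,\vec z_1,\dots,\vec z_m)$ record all equalities and inequalities between the entries of these tuples, and the truth values at each $\vec b_j$ of the $\tau$-formulas from which $\xi$ is built. Then $X$ realizes $\theta=\exists\vec z_1\dots\vec z_m\,\theta'$. Any team that realizes $\theta$ yields the same unsatisfiable set up to renaming, and hence does not satisfy $\varphi$.
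\end{proof}

\subsection{Proofs for Section~\ref{sec:ind}}

\begin{proof}[Proof of Proposition~\ref{prop:prime}]
Let $X$ be prime for $\UD$ or for $\D$, and let it realize $\theta$. Then $X\not\models\no\theta\vee\no\theta$, so every splitting has a part that realizes $\theta$. Thus $X$ is indivisible.

Conversely, let $X$ be indivisible and satisfy neither $\varphi$ nor $\psi$. In both cases of the statement, Proposition~\ref{prop:local}(b) gives patterns $\theta,\zeta$ realized by $X$ with $\varphi\models\no\theta$ and $\psi\models\no\zeta$. Every splitting has a part that realizes both, and this part satisfies neither $\varphi$ nor $\psi$. So $X\not\models\varphi\vee\psi$.
\end{proof}

The next lemma collects derived rules. The first two are due to KLM. We use without mention that $\alpha\models\beta$ gives $\alpha\nm\beta$, by (Ref) and (RW), and that $\alpha\models\alpha\vee\beta$, by the empty team property.

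\begin{lemma}\label{lem:rules}
Let $\nm$ satisfy System~P over any of the four logics.
\begin{description}
\item[(And)] If $\alpha\nm\beta$ and $\alpha\nm\gamma$, then $\alpha\nm\beta\wedge\gamma$.
\item[(Rec)] If $\alpha\nm\beta$, $\beta\nm\alpha$ and $\alpha\nm\gamma$, then $\beta\nm\gamma$.
\item[(Cases)] If $\alpha\nm\beta\vee\eta$, $\alpha\wedge\beta\nm\gamma$ and $\alpha\wedge\eta\nm\gamma$, then $\alpha\nm\gamma$.
\item[(Idem)] If $\alpha\nm m\cdot\delta$ for some $m\ge1$, then $\alpha\nm\delta$.
\end{description}
\end{lemma}

\begin{proof}
[\emph{And.}] (CM) gives $\alpha\wedge\beta\nm\gamma$. Now apply (Cut) twice to $\alpha\wedge\beta\wedge\gamma\nm\beta\wedge\gamma$.

[\emph{Rec.}] (CM) and (LLE) give $\beta\wedge\alpha\nm\gamma$. Now apply (Cut).

[\emph{Cases.}] Put $\mu=(\alpha\wedge\beta)\vee(\alpha\wedge\eta)$ and $\nu=\alpha\wedge(\beta\vee\eta)$. By (Or), $\mu\nm\gamma$. Both disjuncts of $\mu$ entail $\nu$, so (Or) also gives $\mu\nm\nu$. Downward closure gives $\nu\models\mu$. Hence $\nu\nm\gamma$ by (Rec), and $\alpha\nm\gamma$ by (Cut).

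[\emph{Idem.}] For $m=2$ this is (Cases) with $\beta=\eta=\gamma=\delta$. In general, weaken $m\cdot\delta$ to $2^m\cdot\delta$ and halve repeatedly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{(ii)$\Rightarrow$(iii).} A minimal state of $S(\alpha\vee\beta)$ has a prime label, so it lies in $S(\alpha)$ or in $S(\beta)$. Both are subsets of $S(\alpha\vee\beta)$, so it is minimal there.

\emph{(iii)$\Rightarrow$(i).} This is immediate from the definition of $\nm_\W$. Both implications hold for $\QD$ as well.

\emph{(i)$\Rightarrow$(ii).} Let $s$ be minimal in $S(\alpha)$, with label $(M,X)$. Suppose that $X$ satisfies $\varphi\vee\psi$ but neither disjunct. We first find $\gamma\in\LL$ with $\varphi\models\gamma$, $\psi\models\gamma$ and $X\not\models\gamma$. For $\UD$ and $\Dres$, take $\gamma=\no{\theta\otimes\zeta}$, where Proposition~\ref{prop:local}(b) gives $\theta$ for $\varphi$ and $\zeta$ for $\psi$. For $\D$, take new variables $u,v$ and
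\[\gamma=(\forall u\forall v\;u=v)\ \vee\ \exists u\exists v\,\big(\dep{u}\wedge\dep{v}\wedge((u=v\wedge\varphi)\vee(u\ne v\wedge\psi))\big).\]
This formula is true in one-element structures. In larger ones, it holds iff the team satisfies $\varphi$ or satisfies $\psi$. Since singletons are prime, $X$ has at least two rows, so $|M|\ge2$ and $X\not\models\gamma$.

Put $\alpha'=\alpha\wedge(\varphi\vee\psi)$. By (Cases), $\alpha'\nm_\W\gamma$. But $s$ is minimal in $S(\alpha')$ and $X\not\models\gamma$, a contradiction.

The claims about indivisibility follow from Proposition~\ref{prop:prime}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}

The implication (ii)$\Rightarrow$(i) follows from Theorem~\ref{thm:char}. The converse follows from the two lemmas below.

Let $\nm$ satisfy System~P over $\LL$, and put $C(\alpha)=\{\gamma\mid\alpha\nm\gamma\}$. An interpretation $I$ of $\LL$ is \emph{$\alpha$-generic} if it is prime for $\LL$, satisfies $C(\alpha)$, and has the following property:
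\begin{equation}
\text{whenever }I\models\beta,\text{ there is }\eta\text{ with }I\not\models\eta\text{ and }\alpha\nm\beta\vee\eta.\tag{G}\label{eq:G}
\end{equation}
The formula $\eta$ takes the place of the missing negation of $\beta$.

\begin{lemma}\label{lem:generic}
Let $\LL\in\{\UD,\Dres\}$, and let $\nm$ satisfy System~P and \RWi. If $\alpha\nnm\delta$, then some indivisible $\alpha$-generic interpretation does not satisfy $\delta$.
\end{lemma}

\begin{proof}
By a \emph{witness} we mean an interpretation of $\LL$ that satisfies $C(\alpha)$. By \RWi, a formula true in all witnesses belongs to $C(\alpha)$. Call a pattern $\theta$ \emph{possible} if some witness realizes it, or equivalently, if $\alpha\nnm\no\theta$. A pattern $\theta'(\vec x_1,\dots,\vec x_{k'})$ \emph{extends} $\theta(\vec x_1,\dots,\vec x_k)$ if $k'\ge k$ and $\theta'$ logically implies $\theta$.

Some witness does not satisfy $\delta$. So Proposition~\ref{prop:local}(b) gives a possible pattern $\theta_0$ with $\delta\models\no{\theta_0}$. We build possible patterns $\theta_0,\theta_1,\dots$, each extending its predecessor, that meet the following countably many requirements.
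\begin{enumerate}[(R1)]
\item For each pattern $\zeta$ that is not possible and all indices $i_1,\dots,i_m$, some $\theta_j$ implies $\neg\zeta(\vec x_{i_1},\dots,\vec x_{i_m})$.
\item For each $\beta\in\LL$, there is $j$ such that $\beta\models\no{\theta_j}$ or $\alpha\nm\beta\vee\no{\theta_j}$.
\end{enumerate}
It suffices to show that each possible $\theta$ has a possible extension that meets a given requirement.

For (R1), a witness that realizes $\theta$ does not realize $\zeta$. So it realizes $\theta\wedge\neg\zeta(\vec x_{i_1},\dots,\vec x_{i_m})$, with arbitrary rows for any new arguments.

For (R2), suppose first that every witness that realizes $\theta$ satisfies $\beta$. Then $\beta\vee\no\theta$ holds in all witnesses, so $\theta$ itself meets the requirement. Otherwise some witness realizes $\theta$ and does not satisfy $\beta$. By Proposition~\ref{prop:local}(b), it realizes a pattern $\zeta$ with $\beta\models\no\zeta$. Then $\theta\otimes\zeta$ is the extension we need.

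By first-order compactness, there are a structure $M$ and tuples $s_1,s_2,\dots$ that satisfy all $\theta_j$, with $s_i$ as the value of $\vec x_i$. Let $X=\{s_1,s_2,\dots\}$. By Proposition~\ref{prop:local}(a), we may assume that $I=(M,X)$ is resplendent. The team $X$ realizes every $\theta_j$, and by (R1) it realizes only possible patterns. We check the required properties.

First, $I\not\models\delta$, as $X$ realizes $\theta_0$.

Second, $I$ satisfies $C(\alpha)$. Otherwise Proposition~\ref{prop:local}(b) gives $\gamma\in C(\alpha)$ and a pattern $\zeta$ realized by $X$ with $\gamma\models\no\zeta$. Then $\alpha\nm\no\zeta$, although $\zeta$ is possible.

Third, let $I\models\beta$. The first alternative of (R2) is then excluded. So \eqref{eq:G} holds, with $\eta$ of the form $\no{\theta_j}$.

Finally, suppose that $I$ is not indivisible. Then $X$ realizes some $\zeta$ and satisfies $2\cdot\no\zeta$. By the previous step, $\alpha\nm(2\cdot\no\zeta)\vee\no{\theta_j}$ for some $j$. The right-hand side entails $3\cdot\no{\theta_j\otimes\zeta}$, so (Idem) gives $\alpha\nm\no{\theta_j\otimes\zeta}$. But $X$ realizes $\theta_j\otimes\zeta$, which is therefore possible, a contradiction. Hence $I$ is indivisible, and it is prime by Proposition~\ref{prop:prime}.
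\end{proof}

The second lemma adapts the canonical model of KLM.

\begin{lemma}\label{lem:canonical}
Let $\nm$ satisfy System~P over any of the four logics. Let $\mathcal G$ be a set of interpretations of that logic such that, whenever $\alpha\nnm\delta$, some $\alpha$-generic member of $\mathcal G$ does not satisfy $\delta$. Then ${\nm}={\nm_\W}$ for a preferential model $\W$ with labels in $\mathcal G$, in which $s\prec s'$ implies $\ell(s)\ne\ell(s')$.
\end{lemma}

\begin{proof}
Write $\alpha\le\beta$ for $\alpha\vee\beta\nm\alpha$. By (Or), $\beta\models\alpha$ implies $\alpha\le\beta$, and $\alpha\le\beta$ implies $\alpha\le\alpha\vee\beta$. In particular, $\le$ is reflexive.

It is also transitive. Let $\alpha\le\beta\le\gamma$, and put $\sigma=\alpha\vee(\beta\vee\gamma)$. By (RW) and (Or), $\sigma\nm\alpha\vee\beta$. As $\alpha\vee\beta\models\sigma$, (Rec) gives $\sigma\nm\alpha$, and hence $\sigma\nm\alpha\vee\gamma$. As $\alpha\vee\gamma\models\sigma$, (Rec) gives $\alpha\vee\gamma\nm\alpha$.

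Call $I\in\mathcal G$ \emph{$\alpha$-normal} if $I\models\alpha$, and $I$ satisfies $C(\beta)$ whenever $\alpha\le\beta$ and $I\models\beta$.

\smallskip\noindent\emph{Claim 1. Every $\alpha$-generic $I\in\mathcal G$ is $\alpha$-normal.}
We have $I\models\alpha$ by (Ref). Let $\alpha\le\beta$, $I\models\beta$ and $\beta\nm\gamma$, and take $\eta$ from \eqref{eq:G}. For $\alpha'=\alpha\vee\beta$, (Rec) gives $C(\alpha')=C(\alpha)$, so $\alpha'\nm\beta\vee\eta$. Since $\alpha'\wedge\beta$ is equivalent to $\beta$, we have $\alpha'\wedge\beta\nm\gamma\vee\eta$. Also $\alpha'\wedge\eta\nm\gamma\vee\eta$. By (Cases), $\gamma\vee\eta\in C(\alpha')=C(\alpha)$. As $I$ is prime and $I\not\models\eta$, we get $I\models\gamma$.

\smallskip\noindent\emph{Claim 2. If $I$ is $\alpha$-normal, $\alpha\le\beta\le\gamma$ and $I\models\gamma$, then $I\models\beta$.}
We have $\alpha\le\beta\le\beta\vee\gamma$ and $I\models\beta\vee\gamma$. So $I$ satisfies $C(\beta\vee\gamma)$, which contains $\beta$.

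\smallskip
The states of $\W$ are the pairs $(I,\alpha)$ such that $I$ is $\alpha$-normal. The label of $(I,\alpha)$ is $I$, and
\[(I,\alpha)\prec(J,\beta)\quad\text{iff}\quad\alpha\le\beta\text{ and }I\not\models\beta.\]
Since $J\models\beta$, related states have different labels, so $\prec$ is irreflexive. It is transitive by Claim~2.

\smallskip\noindent\emph{Claim 3. Let $(I,\alpha)\in S(\beta)$. If $\alpha\le\beta$, then this state is minimal in $S(\beta)$. Otherwise it lies above a minimal state of $S(\beta)$.}
Let $\alpha\le\beta$ and $(J,\gamma)\prec(I,\alpha)$. Then $\gamma\le\alpha\le\beta$ and $J\not\models\alpha$, so $J\not\models\beta$ by Claim~2. This proves the first part. If $\alpha\vee\beta\nnm\alpha$, take an $(\alpha\vee\beta)$-generic $J\in\mathcal G$ with $J\not\models\alpha$. As $J$ is prime, $J\models\beta$. By Claim~1, $(J,\alpha\vee\beta)$ is a state. It lies below $(I,\alpha)$ because $\alpha\vee\beta\le\alpha$, and it is minimal in $S(\beta)$ because $\alpha\vee\beta\le\beta$.

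\smallskip
Claim~3 gives smoothness. If $\beta\nm\gamma$, then every minimal state of $S(\beta)$ satisfies $\gamma$, by Claim~3 and normality. If $\beta\nnm\gamma$, take a $\beta$-generic $I\in\mathcal G$ with $I\not\models\gamma$. Then $(I,\beta)$ is a minimal state of $S(\beta)$, so $\beta\nnm_\W\gamma$.
\end{proof}

To obtain (i)$\Rightarrow$(ii) of Theorem~\ref{thm:rep}, choose one interpretation from Lemma~\ref{lem:generic} for each pair $\alpha\nnm\delta$, and apply Lemma~\ref{lem:canonical} to the resulting set. \qed

\subsection{Remaining Proofs for Section~\ref{sec:rep}}

We use the product Ramsey theorem in the following form (Graham, Rothschild, and Spencer 1990). For a finite set $\mathcal C$ and $m\in\N$, every $2$-colouring of $\N^{\mathcal C}$ is constant on a product of $m$-element sets. The use of products to build Armstrong relations follows Fagin (1982).

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
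Let $s$ be an assignment that satisfies $t$ in a structure $A$. Let $\mathcal C$ be the family of all sets $C$ of variables from $\vec x$ such that $\dep{\vec y,z}\in F$ and $\vec y\subseteq C$ imply $z\in C$. Since $F$ is closed under implication, the set $\{z\mid\dep{\vec y,z}\in F\}$ is the least member of $\mathcal C$ that includes $\vec y$. Hence $\dep{\vec y,z}\in F$ iff every member of $\mathcal C$ that omits $z$ omits a variable of $\vec y$.

Let $M$ have universe $A\times(\N\cup\{*\})^{\mathcal C}$. A relation of $\tau$ holds of a tuple iff it holds in $A$ of the first components. For $i\in\N^{\mathcal C}$, define
\[s_i(x)=(s(x),i^x),\qquad\text{where }i^x(C)=\begin{cases}*&\text{if }x\in C,\\ i(C)&\text{otherwise.}\end{cases}\]
Let $X=\{s_i\mid i\in\N^{\mathcal C}\}$. Every row satisfies $t$. For relational literals and inequalities, this is seen from the first components. If $y=z$ is in $t$, then $y$ and $z$ lie in the same members of $\mathcal C$, so $s_i(y)=s_i(z)$. Further, $s_i$ and $s_j$ agree on $x$ iff $i$ and $j$ agree on all $C$ that omit $x$. So $X$ satisfies exactly the dependence atoms in $F$.

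Let $X=Y\cup Z$, and let $\theta$ be realized by rows with indices in $\{0,\dots,m-1\}^{\mathcal C}$. There are $m$-element sets $B_C$ such that the rows with indices in $\prod_C B_C$ all lie in $Y$ or all lie in $Z$. For each $C$, choose a permutation of $\N\cup\{*\}$ that fixes $*$ and maps $\{0,\dots,m-1\}$ onto $B_C$. Together these induce an automorphism of $M$ that moves the given rows into one part. So this part realizes $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repQ}]
Indivisible interpretations are prime for $\QD\subseteq\UD$. So a model with such labels is a System~P model, as noted in the proof of Theorem~\ref{thm:char}.

Conversely, let $\nm$ satisfy System~P. Let $\mathcal G$ contain one interpretation from Proposition~\ref{prop:profile} for each profile. We verify the hypothesis of Lemma~\ref{lem:canonical}. As $\mathcal G$ is finite, the resulting model has no infinite chains.

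Let $\alpha\nnm\delta$. By (Idem), no disjunction of copies of $\delta$ is in $C(\alpha)$. By Zorn's lemma, there is a maximal set $J\subseteq\QD$ that contains $\delta$, is closed under $\vee$, and is disjoint from $C(\alpha)$. Put $T=\QD\setminus J$. Then
\begin{equation}
\beta\in T\quad\text{iff}\quad\alpha\nm\beta\vee\eta\text{ for some }\eta\in J.\label{eq:T}
\end{equation}
The direction from right to left holds because $J$ is closed under $\vee$. If $\beta\notin J$, then by maximality $C(\alpha)$ contains a disjunction of copies of $\beta$ and members of $J$. This disjunction entails $m\cdot(\beta\vee\eta)$ for some $m$ and some $\eta\in J$, and (Idem) applies.

By \eqref{eq:T}, $T$ is closed under $\models$ and does not contain $\bot$. It is closed under $\wedge$ by (And), since downward closure gives
\[(\beta\vee\eta)\wedge(\beta'\vee\eta')\models(\beta\wedge\beta')\vee(\eta\vee\eta').\]
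A disjunction is in $T$ iff one of its disjuncts is. Also $\lambda\vee\neg\lambda\in C(\alpha)\subseteq T$ for each first-order atom $\lambda$. It follows that the literals and dependence atoms in $T$ form a profile. Let $I\in\mathcal G$ belong to this profile.

Every formula of $\QD$ is equivalent to one built from literals and dependence atoms by $\wedge$ and $\vee$. As $I$ is prime, induction shows that it satisfies exactly the formulas in $T$. By \eqref{eq:T}, $I$ is $\alpha$-generic, and it does not satisfy $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Let $\tau=\{P,<\}$. For $n\in\N$, let $M_n$ consist of a copy $(P,<)$ of $(\N,<)$ and $\aleph_n$ further elements that take part in no relation. Let $I_n$ be $M_n$ with the singleton team $\{(0,\dots,0)\}$. By Proposition~\ref{prop:basic} and the downward L\"owenheim--Skolem theorem, every formula true in $I_{n+1}$ is true in $I_n$.

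Let $T$ be the set of formulas true in all $I_n$. It is closed under entailment from arbitrary sets of premises. If $\varphi\vee\psi\in T$, then one disjunct holds in infinitely many $I_n$, and so is in $T$. Define $\alpha\nm\beta$ iff $\alpha\notin T$ or $\beta\in T$. The first property of $T$ gives System~C and \RWi, and the second gives (Or).

Suppose that ${\nm}={\nm_\W}$. As $\top\nnm\bot$, the set $S(\top)$ has a minimal state, and its label $I$ satisfies $T$. For $\alpha\notin T$ we have $\alpha\nm\bot$, so $S(\alpha)=\emptyset$ by smoothness. Hence $I$ satisfies exactly the formulas in $T$.

The statement ``$(P,<)$ is not isomorphic to $(\N,<)$'' is existential second-order and is not in $T$. So $(P,<)\cong(\N,<)$ in $I$. Let $\sigma(z)$ say that $z\in P$ and that there are sets $A_i$, for $i\le z$ in $P$, with these properties: $A_0$ injects into $P$; each $A_{i+1}$ has a linear order in which the predecessors of any element inject into $A_i$; and $A_z$ is the universe. This is existential second-order, since the sets, orders and injections can be coded by finitely many relations with parameter places. When $(P,<)\cong(\N,<)$, the sentence $\sigma(n)$ says that the universe has size at most $\aleph_n$. Thus $T$ contains $\exists z\,\sigma(z)$ but no $\sigma(n)$. This is impossible for the theory of $I$.
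\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Independence logic has the empty team property, and it defines every existential second-order property of non-empty teams (Galliani 2012). Let the \emph{degree} of an element $a$ in a team over $x,y$ be the number of rows with $x$-value $a$. Choose formulas that say the following about non-empty teams:
\begin{itemize}
\item $\alpha$: infinitely many elements have degree at least $3$;
\item $\varphi$: $\alpha$ holds, and some element has degree exactly $2$;
\item $\psi$: $\alpha$ holds, and no element has degree exactly $2$.
\end{itemize}
Both $\varphi\vee\varphi$ and $\psi\vee\psi$ entail $\alpha$. Conversely, let $X\ne\emptyset$ satisfy $\alpha$. Take distinct $a,b$ of degree at least $3$. Delete all but two rows of $a$ to get $Y$, and all but two rows of $b$ to get $Z$. Then $X=Y\cup Z$ shows $X\models\varphi\vee\varphi$. Next, for each element of degree $2$, put one of its rows into $Y'$ and the other into $Z'$, and put all remaining rows into both. Then $X=Y'\cup Z'$ shows $X\models\psi\vee\psi$.

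So (Ref), (Or) and (LLE) give $\alpha\nm\varphi$ and $\alpha\nm\psi$. The derivation of (And) uses only System~C, and $\varphi\wedge\psi\models\bot$. Hence $\alpha\nm\bot$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pi}}

We use two published results.

\begin{fact}[Harel 1986]\label{fact:harel}
The following problem is $\Sigma^1_1$-complete. Given a finite set $\mathcal T$ of tiles with horizontal and vertical matching relations, and $t_0\in\mathcal T$, is there a tiling $f\colon\N\times\N\to\mathcal T$ with $f(0,n)=t_0$ for infinitely many $n$?
\end{fact}

We call such a tiling \emph{recurring}. A hypergraph has \emph{girth at least $g$} if its bipartite incidence graph has no cycle of length less than $2g$.

\begin{fact}[Kostochka and R\"odl 2010, improving Erd\H{o}s and Lov\'asz 1975]\label{fact:hyper}
For all $m\ge2$ and $g\ge3$, there is a finite $m$-uniform hypergraph of girth at least $g$ and maximum degree at most $m2^m$ in which every $2$-colouring of the vertices has a monochromatic hyperedge.
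\end{fact}

It is essential that the degree bound does not depend on $g$.

\smallskip\noindent\textbf{The Axioms.}
Given $(\mathcal T,t_0)$, we describe graphs in which distances serve as coordinates of a tiling. For each $n$, balls have to be $(n+1)$-colourable up to the radius at which $t_0$ next occurs. If $t_0$ stops occurring, the whole graph has a finite colouring.

Below, $p,q,u,v,w$ range over elements, and $a,a',b,b'$ over quadruples of elements, which stand for numbers. The vocabulary has a binary symbol $E$ and the symbols $\sqsubseteq$, $\Succ$, $B$ and $T_t$ for $t\in\mathcal T$, each relating two quadruples. We write $d(u,v)$ for the quadruple $(u,u,u,v)$, and $a\approx b$ for $a\sqsubseteq b\wedge b\sqsubseteq a$. All axioms are universally quantified.
\begin{enumerate}[({A}1)]
\item $\sqsubseteq$ is a total preorder, and $d(u,u)\sqsubseteq a$. The relation $\approx$ is a congruence for $\Succ$, $B$ and all $T_t$. If $\Succ(a,b)$, then $a$ is strictly below $b$ and no quadruple is strictly between them.
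\item $E$ is symmetric and irreflexive. If $E(v,w)$, then $d(u,w)\sqsubseteq d(u,v)$ or $\Succ(d(u,v),d(u,w))$.
\item Each pair $(a,b)$ satisfies exactly one $T_t$. If $\Succ(a,a')$, then the tiles at $(a,b)$ and $(a',b)$ match horizontally, and those at $(b,a)$ and $(b,a')$ match vertically.
\item If $b\sqsubseteq a$, then $B(a,b)$. If $B(a,b)$, $\Succ(b,b')$ and $\neg T_{t_0}(d(u,u),b)$, then $B(a,b')$.
\item If $p\ne q$, then $(p,q,u,v)\sqsubseteq d(p,q)$. If moreover $E(v,w)$, $B(d(p,q),d(u,v))$ and $B(d(p,q),d(u,w))$, then $(p,q,u,v)\not\approx(p,q,u,w)$.
\end{enumerate}
Write their conjunction as $\forall x_1\dots x_k\,\xi$ with $\xi$ quantifier-free. Over a single variable $x$, define the denial constraints
\[\alpha_{\mathcal T}=\no{\neg\xi},\qquad\beta_E=\no{E(x_1,x_2)}.\]
A team is now a subset of a structure. It satisfies $\alpha_{\mathcal T}$ iff the substructure that it induces satisfies the axioms.

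\begin{lemma}\label{lem:tiling}
If an indivisible team satisfies $\alpha_{\mathcal T}$ but not $\beta_E$, then there is a recurring tiling.
\end{lemma}

\begin{proof}
We work in the substructure induced by the team. By Proposition~\ref{prop:prime}, the team satisfies no formula $m\cdot\beta_E$. So the graph $E$ has no proper colouring with finitely many colours.

The $\approx$-classes are linearly ordered, and the least one contains all $d(u,u)$. Call a class \emph{standard} if it is reached from the least one by finitely many $\Succ$-steps. By (A1), the standard classes form an initial segment. We identify it with an initial segment of $\N$, on which $\Succ$ is the successor relation. By (A2), $d(u,v)$ is standard whenever $u$ and $v$ lie in the same component of the graph. Let $L$ be the set of the numbers $d(p,q)$ for distinct $p,q$ in a common component. It is non-empty, since there is an edge.

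No $n\in L$ satisfies $B(n,d(u,v))$ for all pairs $u,v$ in a common component. For suppose that $n=d(p,q)$ did, and fix a vertex $u$ in each component. By (A5), the map $v\mapsto(p,q,u,v)$ would colour that component properly with the classes $0,\dots,n$.

By the first part of (A4), it follows that $L$ has no maximum. So the standard classes form all of $\N$, and (A3) gives a tiling $f$. Suppose that $f(0,m)=t_0$ for only finitely many $m$, and take $n\in L$ above all of them. Then (A4) gives $B(n,m)$ for every $m\in\N$, which we have just excluded.
\end{proof}

\noindent\textbf{From a Tiling to an Indivisible Team.}
Let $f$ be a recurring tiling, and let $\rho(n)$ be the least $m\ge n$ with $f(0,m)=t_0$. The function $\rho$ is non-decreasing. A \emph{$\rho$-graph} is a finite connected graph $G$ with maps $c_n\colon G\times G\to\{0,\dots,n\}$ for all $n\ge1$, such that $c_n(u,u)=0$ and
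\begin{equation}
c_n(u,v)\ne c_n(u,w)\quad\text{whenever $vw$ is an edge and }\dist(u,v),\dist(u,w)\le\rho(n).\label{eq:ball}
\end{equation}
An \emph{embedding} of $\rho$-graphs is a map that preserves distances and all $c_n$. A single edge, with $c_n=\dist$ for all $n$, is a $\rho$-graph.

\begin{lemma}\label{lem:ramsey}
For every $\rho$-graph $G$ with $m\ge2$ vertices, there is a $\rho$-graph $G'$ such that every $2$-colouring of the vertices of $G'$ is constant on the image of some embedding of $G$.
\end{lemma}

\begin{proof}
Put $\Delta=m^22^m$ and $r=\rho(\Delta)$, so that $r\ge m$. Take a hypergraph $H$ from Fact~\ref{fact:hyper} with girth at least $2r+2$. By passing to a component, we may assume that it is connected. Distinct hyperedges share at most one vertex. Place a copy of $G$ on each hyperedge $e$, and write $\dist^e$ and $c_n^e$ for the data of this copy. Let $G'$ be the union of these graphs. It is connected and has maximum degree at most $\Delta$. It suffices to show that each copy is isometric in $G'$, and to define maps $c_n$ on $G'$ that satisfy \eqref{eq:ball} and extend all $c_n^e$.

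Fix a vertex $u$. The incidence graph of $H$ has no cycle of length at most $4r+3$. So its nodes at distance at most $2r+1$ from $u$ induce a tree, which we root at $u$. This tree contains every vertex $v$ with $\dist(u,v)\le r$ in $G'$, and all hyperedges through $v$. For such a vertex, let $u=v_0,e_1,v_1,\dots,e_l,v_l=v$ be the path to $v$ in the tree. Then
\begin{equation}
\dist(u,v)=\sum_{i=1}^l\dist^{e_i}(v_{i-1},v_i).\label{eq:dist}
\end{equation}
The inequality $\le$ is clear. For $\ge$, take a shortest path from $u$ to $v$ in $G'$, and group its consecutive edges that lie in the same copy. This gives a walk in the tree without backtracking, which must be the path above. If $u$ and $v$ lie in a common hyperedge $e$, then $\dist(u,v)<m\le r$, and \eqref{eq:dist} gives $\dist(u,v)=\dist^e(u,v)$. So the copies are isometric.

\emph{Case $n<\Delta$.} If $\dist(u,v)\le r$, put
\[c_n(u,v)=\sum_{i=1}^l c_n^{e_i}(v_{i-1},v_i)\bmod(n+1),\]
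and otherwise put $c_n(u,v)=0$. This extends each $c_n^e$. Let $vw$ be an edge of the copy on $e$, with $\dist(u,v),\dist(u,w)\le\rho(n)\le r$. Let $z$ be the parent of $e$ in the tree. Each of $v$ and $w$ is either $z$ or a child of $e$. By \eqref{eq:dist}, $\dist^e(z,v)$ and $\dist^e(z,w)$ are at most $\rho(n)$, so $c_n^e(z,v)\ne c_n^e(z,w)$. As $c_n^e(z,z)=0$, the values $c_n(u,v)$ and $c_n(u,w)$ arise from these two by adding the same number modulo $n+1$, namely the sum along the path to $z$. Hence they differ.

\emph{Case $n\ge\Delta$.} Let $U$ be the union of the hyperedges through $u$. For $v$ in such a hyperedge $e$, put $c_n(u,v)=c_n^e(u,v)$. This is well defined, because these hyperedges meet only in $u$. Since $H$ has girth at least $4$, every edge of $G'$ inside $U$ belongs to a copy through $u$. So \eqref{eq:ball} holds inside $U$. Now colour the remaining vertices one at a time, each differently from its neighbours coloured so far. This is possible with $n+1>\Delta$ colours.
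\end{proof}

\begin{lemma}\label{lem:team}
If there is a recurring tiling, then some indivisible team satisfies $\alpha_{\mathcal T}$ but not $\beta_E$.
\end{lemma}

\begin{proof}
We turn each $\rho$-graph into a structure, with $E$ as its edge relation. The \emph{value} of a quadruple $(p,q,u,v)$ is $\dist(u,v)$ if $p=q$, and $c_{\dist(p,q)}(u,v)$ otherwise. For quadruples $a,b$ with values $i,j$, put
\[a\sqsubseteq b\iff i\le j,\qquad\Succ(a,b)\iff j=i+1,\]
\[B(a,b)\iff j\le\rho(i),\qquad T_t(a,b)\iff f(i,j)=t.\]
Then (A1)--(A3) are immediate, (A4) follows from the definition of $\rho$, and (A5) follows from \eqref{eq:ball} and the range of $c_n$. Embeddings of $\rho$-graphs preserve values, so they are embeddings of these structures.

Let $G_0$ be a single edge, and obtain $G_{k+1}$ from $G_k$ by Lemma~\ref{lem:ramsey}. Identify $G_k$ with one of its copies in $G_{k+1}$. The union of the corresponding structures satisfies the axioms, as these are universal. Embed it into the Fra\"iss\'e limit $M$ of the class of all finite structures of our vocabulary. Every countable structure embeds into $M$, and every isomorphism between finite substructures of $M$ extends to an automorphism (Hodges 1993). The image $X$ is a team that satisfies $\alpha_{\mathcal T}$ but not $\beta_E$.

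Let $X=Y\cup Z$, and let $\theta$ be realized by rows in $G_k$. Some copy of $G_k$ in $G_{k+1}$ lies within $Y$ or within $Z$. An automorphism of $M$ maps $G_k$ onto this copy, so that part realizes $\theta$. Hence $X$ is indivisible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
\emph{The equivalence in (a).} Suppose that every indivisible interpretation that satisfies $\alpha$ satisfies $\beta$. Then $\emptyset\Vdash_\LL\alpha\nm\beta$ by Theorem~\ref{thm:char}. Conversely, take an indivisible counterexample. By Proposition~\ref{prop:local}(a), we can make it resplendent without changing the patterns that it realizes. It is then prime for $\D$. The one-state model with this label is a System~P model with $\alpha\nnm_\W\beta$.

\emph{Lower bounds.} By Lemmas~\ref{lem:tiling} and~\ref{lem:team}, $\emptyset\Vdash_\LL\alpha_{\mathcal T}\nm\beta_E$ iff there is no recurring tiling. Fact~\ref{fact:harel} gives $\Pi^1_1$-hardness in (a) and (b).

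\emph{Upper bounds.} The problem in (a) does not depend on $\LL$, so it suffices to treat (b). For $\Gamma\subseteq\LL$, put
\[\Gamma^*=\{\no\theta\mid\gamma\models\no\theta\text{ for some }\gamma\in\Gamma\}.\]
Each $\no\theta$ can be read as a first-order sentence about the team predicate $R$. Then $\gamma\models\no\theta$ says that $\chi_\gamma$ implies this sentence, which is a recursively enumerable condition.

By Proposition~\ref{prop:local}(b), an interpretation of $\LL$ satisfies $\Gamma$ iff it satisfies $\Gamma^*$. By Proposition~\ref{prop:local}(a), every interpretation realizes the same patterns as some interpretation of $\LL$. Hence $\Gamma\models_\LL\delta$ iff $\Gamma^*$ implies every member of $\{\delta\}^*$ in first-order logic. This condition is arithmetical in $\Gamma$.

The rule \RWi{} need only be checked for $\Gamma=C(\alpha)$. So it is an arithmetical property of a relation that it contains $K$ and satisfies System~P and \RWi. By Theorem~\ref{thm:rep}, $K\Vdash_\LL\alpha\nm\beta$ iff $(\alpha,\beta)$ belongs to every relation with this property. This is a $\Pi^1_1$ condition.
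\end{proof}

\subsection{Remaining Proofs for Section~\ref{sec:kb}}

\begin{proof}[Proof of Theorem~\ref{thm:conp}]
For hardness, let $\beta$ be a Boolean combination of atoms $P_1(x),\dots,P_m(x)$. One-state models with a singleton team are System~P models. So $\emptyset\Vdash_\QD\top\nm\beta$ iff $\beta$ is a tautology.

For membership, we reduce to preferential entailment from finite knowledge bases in classical propositional logic, which is in coNP (Lehmann and Magidor 1992). Regard the relational atoms, equalities and dependence atoms of the input as propositional variables. Call a valuation \emph{admissible} if it agrees with some profile.

Admissibility can be tested in polynomial time. Let $\sim$ be the equivalence relation on $\vec x$ generated by the true equalities. Check that no false equality holds under $\sim$, and that relational atoms that coincide modulo $\sim$ have the same value. Then check that no false dependence atom follows from the true ones and the atoms $\dep{y,z}$ with $y\sim z$. These conditions are necessary, and if they hold, they describe a profile with equality relation $\sim$. By the Cook--Levin construction, we obtain in polynomial time a propositional formula $\kappa$, with auxiliary variables, whose models project exactly onto the admissible valuations.

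We claim that $K\Vdash_\QD\alpha\nm\beta$ iff $K\cup\{\neg\kappa\nm\bot\}$ entails $\alpha\nm\beta$ over classical preferential models. The interpretations from Proposition~\ref{prop:profile} are prime, so each of them satisfies an input formula iff its valuation does.

Suppose that there is a System~P countermodel. By Theorem~\ref{thm:repQ} and its proof, there is one with labels from Proposition~\ref{prop:profile} and without infinite chains. In this model every set of states is smooth. Replace each label by a model of $\kappa$ that extends its valuation. This gives a classical countermodel.

Conversely, in a classical countermodel every state satisfies $\kappa$, by smoothness. For each admissible valuation, fix one interpretation from Proposition~\ref{prop:profile} that agrees with it, and relabel the states accordingly. There are finitely many valuations, so each set $S(\varphi)$ with $\varphi\in\QD$ is defined by a propositional formula, and is therefore smooth. All labels are prime, so this is a System~P countermodel.
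\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finitary}]
The conditionals derivable by an arithmetical set of finitary rule instances form an arithmetical set. By Theorem~\ref{thm:pi}, the consequences of the empty knowledge base do not. This proves the first claim.

By the proof of Theorem~\ref{thm:pi}, the relation $\models_\LL$ is arithmetical, and so is the set of instances of System~P. Suppose that the least relation satisfying System~P were preferential over every vocabulary. It would then be induced by a System~P model and be contained in the relation of every other one. So it would consist exactly of the consequences of the empty knowledge base, contradicting the previous paragraph.
\end{proof}

\end{document}
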